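# Pairwise Learning with Adaptive Online Gradient Descent: A Short Convergence Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we give a short proof of the main convergence theorem of Sun et al. (2023), which concerns adaptive online gradient descent with momentum for convex pairwise learning. Consecutive gradients of this method share a sample and are therefore biased. We test each gradient against the previous iterate, after which one summation identity handles both the bias and the momentum. The argument is deterministic until its last step and needs no variance estimate or gradient bound. The constants in the original statement have an incorrect dependence on the stepsize parameter. We show this by two examples and prove the theorem, under its original hypotheses, with corrected constants. The same identity gives the strongly convex and nonconvex rates, and extends the former to arbitrary momentum.

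## 1 Introduction

Consider a closed convex set $\mathcal K\subseteq\mathbb R^d$, a distribution $\mathcal P$ on a sample space $\Xi$, and a loss $F(x;\xi,\xi')$ that depends on two samples. Pairwise learning is the problem

$$\min_{x\in\mathcal K}\Big\{f(x):=\mathbb E\,F(x;\xi,\xi')\Big\},\tag{1}$$

where $\xi,\xi'\sim\mathcal P$ are independent. Metric learning, ranking and AUC maximization are standard instances.

In the online setting, i.i.d. samples $\xi^0,\xi^1,\dots$ arrive one at a time. Yang et al. (2021) showed that online gradient descent converges when each sample is paired only with its predecessor. Sun et al. (2023) added momentum and an adaptive stepsize. Our purpose is to simplify their analysis, and in particular the proof of their Theorem 1 for convex losses.

### 1.1 The Adaptive Online Gradient Descent Method

> **Algorithm 1** Adaptive Online Gradient Descent (AOGD) (Sun et al., 2023)
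>
> **Parameters:** $\eta>0$, $0\le\theta<1$.
> **Initialization:** $x^1\in\mathcal K$, $m^0=0$, $v^0\ge\delta>0$.
> **for** $k=1,2,\dots$
> - **step 1:** $g^k=\nabla F(x^k;\xi^k,\xi^{k-1})$
> - **step 2:** $m^k=\theta m^{k-1}+(1-\theta)g^k$
> - **step 3:** $v^k=v^{k-1}+\|g^k\|^2$
> - **step 4:** $x^{k+1}=\mathbf{Proj}_{\mathcal K}\big(x^k-\eta m^k/\sqrt{v^k}\big)$

Here $x^1$ is deterministic, and $(v^0,\xi^0)$ is independent of $(\xi^k)_{k\ge1}$. The hypothesis $\|g^0\|^2\ge\delta$ of Sun et al. corresponds to $v^0=\|g^0\|^2$.

### 1.2 Comparison with Closely Related Works

Three papers are closest to ours.

1) Sun et al. (2023) give the only earlier proof of the theorem that we know. It uses five lemmas and four auxiliary sequences. It splits each gradient into a mean and a noise term, moves the random stepsize back in time to estimate the noise, and unrolls a recursion for the momentum. Our proof of this theorem needs none of these three steps.

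2) Yang et al. (2021) observed that $x^{k-1}$ is independent of $(\xi^k,\xi^{k-1})$, and we use this observation. Their convex analysis pays a constant times the step length to replace $x^k$ by $x^{k-1}$. This is too expensive for a bound in terms of $\sqrt{v^K}$. For instance, if $\theta=0$ and $\|g^k\|=k^{\alpha-1/2}$ with $0<\alpha<1/2$, then $\sqrt{v^K}$ has order $K^\alpha$, while the unprojected step lengths sum to order $\sqrt K$.

3) Alacaoglu et al. (2020, Lemma 1) handle constant momentum by writing $g^k$ in terms of $m^k$ and $m^{k-1}$ and summing by parts. Our Lemma 1 is a version of their identity in which the test vector lags by one step. Their paper does not treat dependent samples.

### 1.3 Challenges in the Analysis and How They Are Removed

The gradient $g^k$ is biased because $x^k$ depends on $\xi^{k-1}$. In the convex case we never take its mean. Smoothness and convexity give

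$$F(x^{k-1};\xi^k,\xi^{k-1})-F(x^*;\xi^k,\xi^{k-1})\le\langle g^k,x^{k-1}-x^*\rangle+\frac L2\|x^k-x^{k-1}\|^2 .$$

The left side has exactly the expectation we want, and the right side contains only a gradient that the algorithm computes.

After summation by parts, the lag and the momentum together leave a boundary term and one extra sum, $\sum_k\|m^k\|\|m^{k-1}\|/\sqrt{v^{k-1}}$. The denominator does not contain $g^k$, so a gradient bound may seem necessary. However, the Cauchy–Schwarz inequality in $\mathbb R^2$ bounds this sum by a telescoping one.

### 1.4 Contributions

- We prove the convex theorem from one identity and one elementary lemma on sums. The complete proof consists of Appendices A and D and invokes no external convergence result.
- We correct the constants of that theorem and show that a correction is unavoidable.
- We derive the strongly convex and nonconvex rates from the same two lemmas. The strongly convex result allows every $\theta\in[0,1)$. Sun et al. treated $\theta=0$ and left the general case open.

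### 1.5 Notation

The norm is Euclidean, and $x^*$ is a minimizer of $f$ over $\mathcal K$ when one exists. We set $x^0:=x^1$ and write

$$f_k(x):=F(x;\xi^k,\xi^{k-1}),\qquad e^k:=x^k-x^*,\qquad s_k:=\sqrt{v^k},\qquad a_k:=\|m^k\|.$$

Constants in $\mathcal O(\cdot)$ are deterministic and independent of the iteration count.

### 1.6 Organization

Section 2 states the results, and Section 3 gives the examples concerning the constants. Sections 4 and 5 contain further references and conclusions. The proofs are in the appendices.

## 2 Convergence Analysis

### 2.1 Assumptions

We use the two assumptions of Sun et al. (2023).

- **Assumption 1:** *Each $F(\cdot;\xi,\xi')$ is differentiable, with an $L$-Lipschitz gradient on $\mathcal K$.*
- **Assumption 2:** *We have $\|\nabla F(x;\xi,\xi')\|\le B$ for all $x\in\mathcal K$ and $\xi,\xi'\in\Xi$.*

The original proof of the convex theorem uses both. Ours uses only the first.

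### 2.2 General Convex Cases

**Theorem 1 (General Convexity).** *Suppose that Assumption 1 holds, each $F(\cdot;\xi,\xi')$ is convex, and $\mathcal K$ has diameter at most $D$. For all $\eta>0$, $\theta\in[0,1)$ and $K\ge1$, AOGD satisfies*

$$\mathbb E\Big[f\Big(\frac1K\sum_{k=1}^Kx^k\Big)-\min_{\mathcal K}f\Big]\le\frac1K\left[\frac{D^2/(2\eta)+3\eta}{1-\theta}\,\mathbb E\sqrt{v^{K+1}}+L\eta^2\ln\frac{\mathbb E\sqrt{v^{K+1}}}{\sqrt\delta}\right].\tag{2}$$

Since $\ln K=\mathcal O(K^\alpha)$ for $\alpha>0$, the accelerated rate of Sun et al. follows at once.

**Proposition 1.** *If in addition $\mathbb E\sqrt{v^K}=\mathcal O(K^\alpha)$ with $0<\alpha\le1/2$, then the left side of (2) is $\mathcal O(K^{\alpha-1})$.*

**Remark 1.** Sun et al. state the bound $(c_1+c_2(K))/K$, where

$$\begin{aligned}c_1&=\frac{\mathbb E\sqrt{v^1}\,\|x^*-x^1\|^2}{2(1-\theta)\eta}+\frac{3B^2}{\sqrt\delta},\\ c_2(K)&=\Big[\frac{D^2+\eta/2}{1-\theta}+\eta\theta+1\Big]\mathbb E\sqrt{v^{K+1}}+\Big[4L+\frac{2L^2}{\sqrt\delta}\Big]\ln\frac{\mathbb E\sqrt{v^{K+1}}}{\sqrt\delta}.\end{aligned}\tag{3}$$

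Comparing coefficients shows that the right side of (2) is at most

$$\kappa(\eta)\,\frac{c_2(K)}K,\qquad\kappa(\eta):=\max\Big\{6,\ \frac1{2\eta},\ \frac{\eta^2}4\Big\}.$$

Thus (2) gives the original inequality up to a factor depending on $\eta$ alone, and the terms $c_1$ and $2L^2/\sqrt\delta$ are unnecessary.

The original inequality is false without such a factor, as Section 3 shows. Its derivation loses $1/(2\eta)$ in front of $D^2$ between equations (12) and (13) of that paper. It also loses a factor $2$ in Lemma 2 and a factor $\eta^2$ in Lemma 3 there.

### 2.3 Strongly Convex Cases

Following Sun et al., we replace step 4 for strongly convex losses by

$$\textbf{step 4}':\quad x^{k+1}=\mathbf{Proj}_{\mathcal K}\big(x^k-\eta m^k/\sqrt{kv^k}\big).$$

**Theorem 2.** *Suppose that Assumptions 1 and 2 hold, each $F(\cdot;\xi,\xi')$ is $\nu$-strongly convex, and $\delta\le v^0\le B^2$. Run AOGD with step 4′, $\eta=B/(2\nu)$ and any $\theta\in[0,1)$. Then*

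$$\mathbb E\|x^K-x^*\|^2=\mathcal O\Big(\frac{\ln K}K\Big).$$

The condition $v^0\le B^2$ is automatic when $v^0=\|g^0\|^2$.

### 2.4 Nonconvex Cases

**Theorem 3.** *Suppose that Assumptions 1 and 2 hold, $\mathcal K=\mathbb R^d$, and $\Delta:=f(x^1)-\inf f<\infty$. Suppose also that $\sqrt{v^k}\le Ck^\alpha$ almost surely for all $k\ge1$, where $0<\alpha\le1/2$. Then AOGD satisfies*

$$\min_{1\le k\le K}\mathbb E\|\nabla f(x^k)\|^2\le\frac C{K^{1-\alpha}}\left[\frac{2\Delta}\eta+\frac{10B^2}{(1-\theta)\sqrt\delta}+\Big(\frac{3L\eta}{1-\theta}+\frac{L^2\eta^2}{\sqrt\delta}\Big)\ln\frac{C^2(K+1)}\delta\right].$$

This is the rate in Theorem 3 of Sun et al., with different constants. Their proof implicitly takes $f\ge0$, in which case $\Delta\le f(x^1)$.

## 3 Examples

Both examples satisfy Assumptions 1 and 2 with convex losses. We take $\mathcal K=[0,1]$, $x^1=0$, $\theta=0$ and $D=L=1$. The constants in the appendix of Sun et al. coincide with (3) at $\theta=0$, so the examples apply to them too.

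**Small stepsize parameter.** Let $F(x;\xi,\xi')=1-x$, $v^0=\delta=B=1$ and $\eta=1/(4\sqrt K)$. Then $v^k=k+1$, and $x^k\le2\eta\sqrt K=1/2$ for $k\le K$. The left side of (2) is therefore at least $1/2$. In contrast, $(c_1+c_2(K))/K=\mathcal O(K^{-1/2})=\mathcal O(\eta)$. A correction of order $1/\eta$ is necessary.

**Large stepsize parameter.** Fix $\varepsilon>0$, let $\mathcal P$ be uniform on $\{-1,1\}$, and take

$$F(x;\xi,\xi')=\varepsilon\xi x+\tfrac12\mathbb I_{[\xi'=1]}x^2,\qquad v^0=\delta=\varepsilon^2,\qquad B=1+\varepsilon,\qquad\eta=\sqrt{K+2}.$$

We claim that $g^k=\varepsilon\xi^k$ and $x^{k+1}=\mathbb I_{[\xi^k=-1]}$ for $1\le k\le K+1$. By induction, $x^k=0$ whenever $\xi^{k-1}=1$, so the quadratic term contributes nothing to $g^k$. The unprojected step then has length $\eta/\sqrt{k+1}\ge1$, which proves the claim.

Since $f(x)=x^2/4$, Jensen's inequality shows that the left side of (2) is at least $(K-1)^2/(16K^2)$, which tends to $1/16$. In contrast, $(c_1+c_2(K))/K\to\varepsilon/2$. As $\varepsilon$ is arbitrary, no correction factor that stays bounded for large $\eta$ can suffice.

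## 4 More Related Works

The stepsize of AOGD is a scalar form of AdaGrad (McMahan & Streeter, 2010; Duchi et al., 2011). The first and third sums in our Lemma 2 are standard in the analysis of such stepsizes; see Auer et al. (2002) and Ward et al. (2019). The telescoping of squared distances is that of Zinkevich (2003). Agarwal & Duchi (2011) showed that smoothness makes the effect of a delay a lower-order term. Products of nearby gradients appear in the analysis of delayed adaptive methods by McMahan & Streeter (2014).

AdaGrad with dependent data is studied by Dorfman & Levy (2022), who use a multilevel gradient estimator, and by Alacaoglu & Lyu (2023), whose bias estimate is linear in the step lengths. Appendices B and C use the familiar device of a lagged denominator; compare Li & Orabona (2019) and Ward et al. (2019). The decreasing random weight in Appendix B is in the spirit of Robbins & Siegmund (1971).

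## 5 Conclusions

The convex convergence theorem for AOGD follows from a deterministic inequality and one use of independence. Changing the test vectors in the underlying identity gives the strongly convex and nonconvex rates.

**Limitation and future work.** Theorem 1 keeps the original assumption that $\mathcal K$ is bounded. We do not claim that its numerical constants are optimal, and we have not examined whether a larger $\eta$ removes the logarithm in Theorem 2.

## A Proofs of Results in the Convex Scenario

In all appendices, a sum without limits runs over $k=1,\dots,N$.

### A.1 Technical Lemmas

Both lemmas hold on every sample path and use only the initialization and steps 2 and 3 of AOGD. They are proved in Appendix D.

**Lemma 1.** *For any vectors $y^0,\dots,y^N$,*

$$\sum\langle g^k,y^{k-1}\rangle=\sum\langle m^k,y^k\rangle+\frac{\theta\langle m^N,y^N\rangle+\sum\langle m^k,y^{k-1}-y^k\rangle}{1-\theta}.$$

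**Lemma 2.** *We have $a_k\le s_k$ for all $k$, and*

$$\sum\frac{a_k^2}{s_k}\le2s_N,\qquad\sum\frac{a_ka_{k-1}}{s_{k-1}}\le2s_N,\qquad\sum\frac{a_k^2}{s_k^2}\le2\ln\frac{s_N}{\sqrt\delta}.$$

### A.2 Proof of Theorem 1

Let $N:=K+1$ and $Q:=D^2/(2\eta)+\eta$, and note that $D\le Q$. Since the projection is nonexpansive, for $k\ge1$ we have

$$\|x^k-x^{k-1}\|\le\frac{\eta a_{k-1}}{s_{k-1}},\qquad\langle m^k,e^k\rangle\le\frac{s_k}{2\eta}\big(\|e^k\|^2-\|e^{k+1}\|^2\big)+\frac{\eta a_k^2}{2s_k}.\tag{4}$$

As $s_k$ is nondecreasing and $\|e^k\|\le D$, summation by parts gives $\sum s_k(\|e^k\|^2-\|e^{k+1}\|^2)\le D^2s_N$. Hence (4) and Lemma 2 yield

$$\sum\langle m^k,e^k\rangle\le Qs_N,\qquad\langle m^N,e^N\rangle\le Qs_N,\qquad\sum\langle m^k,e^{k-1}-e^k\rangle\le2\eta s_N.$$

Lemma 1 with $y^k=e^k$ now gives

$$\sum\langle g^k,e^{k-1}\rangle\le\frac{Q+2\eta}{1-\theta}\,s_N.\tag{5}$$

Since $g^k=\nabla f_k(x^k)$, smoothness and convexity give, respectively,

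$$\begin{aligned}f_k(x^{k-1})&\le f_k(x^k)+\langle g^k,x^{k-1}-x^k\rangle+\tfrac L2\|x^k-x^{k-1}\|^2,\\ f_k(x^*)&\ge f_k(x^k)+\langle g^k,x^*-x^k\rangle.\end{aligned}\tag{6}$$

Subtract and sum over $k$. Using (5) for the inner products, and (4) and Lemma 2 for the squared steps, we obtain

$$\sum\big[f_k(x^{k-1})-f_k(x^*)\big]\le\frac{Q+2\eta}{1-\theta}\,s_N+L\eta^2\ln\frac{s_N}{\sqrt\delta}.$$

Finally, $x^{k-1}$ is independent of $(\xi^k,\xi^{k-1})$, so the left side has expectation $\sum_{k=0}^K\mathbb E[f(x^k)-f(x^*)]$. Drop the nonnegative term $k=0$, divide by $K$, and apply Jensen's inequality to $f$ and to $\ln$. This proves (2). ∎

## B Proofs of Results in the Strongly Convex Scenario

Here and in Appendix C, put

$$b_k:=\frac{a_k}{s_k}\le1,\qquad\rho_k:=\frac1{s_{k-1}}-\frac1{s_k}\ge0.$$

Then $\sum\rho_k\le1/\sqrt\delta$, and Assumption 2 gives $a_k\le B$. For $k\ge1$, the pair $(x^k,s_{k-1})$ is independent of $(\xi^{k+1},\xi^k)$.

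### B.1 Proof of Theorem 2

Let $N\ge2$. Strong convexity and Assumption 2 bound the diameter of $\mathcal K$ by $2B/\nu$. The updates and Lemma 2 give

$$s_{k-1}\le B\sqrt k,\qquad\frac{s_k^2}{s_{k-1}^2}\le1+\frac{B^2}\delta,\qquad\|x^{k+1}-x^k\|\le\frac{\eta b_k}{\sqrt k},\qquad\sum b_k^2=\mathcal O(\ln N).$$

Write $r_k:=\|e^k\|^2$ and $u_k:=\sqrt k\,\|e^{k+1}\|$, so that $\sqrt k\,\|e^k\|\le u_k+\eta$. We apply Lemma 1 with $y^0=0$ and, for $k\ge1$,

$$y^k:=\gamma_ke^k,\qquad\gamma_k:=\frac{\sqrt k\,w_k}{s_{k-1}},\qquad w_k:=1+\frac1{s_{k-1}}.$$

The weights satisfy $1\le w_k\le1+1/\sqrt\delta$, $w_k-w_{k+1}=\rho_k$ and $B\gamma_k\ge w_k\ge w_{k+1}$.

*The left side of Lemma 1.* Strong convexity adds $\frac\nu2r_k$ to the right side of the second line of (6). Shifting the index, we get

$$\langle g^{k+1},e^k\rangle\ge f_{k+1}(x^k)-f_{k+1}(x^*)+\frac\nu2r_{k+1}-\frac{L\eta^2b_k^2}{2k}.$$

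Multiply by $\gamma_k$ and take expectations. Independence, $f(x^k)-f(x^*)\ge\frac\nu2r_k$ and $\nu/B=1/(2\eta)$ give

$$\mathbb E\langle g^{k+1},y^k\rangle\ge\frac1{4\eta}\mathbb E[w_kr_k+w_{k+1}r_{k+1}]-\mathcal O(\mathbb Eb_k^2).$$

Sum over $1\le k<N$. Since $w_kr_k=\mathcal O(1)$,

$$\mathbb E\sum\langle g^k,y^{k-1}\rangle\ge\frac1{2\eta}\mathbb E\sum w_kr_k-\mathcal O(\ln N).\tag{7}$$

*The first sum on the right.* Step 4′ gives $r_{k+1}\le r_k-2\eta\langle m^k,e^k\rangle/(\sqrt k\,s_k)+\eta^2b_k^2/k$. Multiplying by $kw_k/(2\eta)$ and using $1/s_{k-1}=1/s_k+\rho_k$, we get

$$\langle m^k,y^k\rangle\le\frac{kw_k}{2\eta}(r_k-r_{k+1})+\mathcal O\big(b_k^2+\rho_k(u_k+1)\big).$$

Moreover, $kw_k(r_k-r_{k+1})=w_kr_k+w_ku_{k-1}^2-w_{k+1}u_k^2-\rho_ku_k^2$, and $u_0=0$. Therefore

$$\sum\langle m^k,y^k\rangle\le\frac1{2\eta}\Big(\sum w_kr_k-u_N^2-\sum\rho_ku_k^2\Big)+\mathcal O\Big(\ln N+\sum\rho_ku_k\Big).\tag{8}$$

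*The remaining terms.* From $\gamma_k=\sqrt k\,(s_{k-1}^{-1}+s_{k-1}^{-2})$ and the bounded ratios $s_k/s_{k-1}$, we have

$$\gamma_k=\mathcal O\Big(\frac{\sqrt k}{s_{k+1}}\Big),\qquad|\gamma_k-\gamma_{k+1}|=\mathcal O\Big(\sqrt k\,\rho_k+\frac1{\sqrt k\,s_{k+1}}\Big).$$

For $k\ge1$, the decomposition $y^k-y^{k+1}=\gamma_k(x^k-x^{k+1})+(\gamma_k-\gamma_{k+1})e^{k+1}$ then gives

$$|\langle m^{k+1},y^k-y^{k+1}\rangle|=\mathcal O\Big(b_kb_{k+1}+\rho_ku_k+\frac{b_{k+1}}{\sqrt k}\Big)=\mathcal O\Big(b_k^2+b_{k+1}^2+\frac1k+\rho_ku_k\Big).$$

Also, $|\langle m^1,y^1\rangle|=\mathcal O(1)$ and $|\langle m^N,y^N\rangle|=\mathcal O(u_N+1)$.

Insert these estimates, (7) and (8) into Lemma 1. The sums of $w_kr_k$ cancel, leaving, for some constant $c$,

$$\mathbb E\Big[u_N^2+\sum\rho_ku_k^2\Big]\le c\,\mathbb E\Big[\ln N+u_N+\sum\rho_ku_k\Big].$$

Since $cu\le(u^2+c^2)/2$ and $\sum\rho_k\le1/\sqrt\delta$, we conclude that $N\,\mathbb E\|e^{N+1}\|^2=\mathbb Eu_N^2=\mathcal O(\ln N)$. ∎

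## C Proofs of Results in the Nonconvex Scenario

### C.1 Proof of Theorem 3

Let $N:=K+1$, $h^k:=\nabla f(x^k)$ and $\Lambda:=\ln(C^2N/\delta)$. Then $\|h^k\|\le B$ and $\|x^{k+1}-x^k\|=\eta b_k$, and Lemma 2 gives $\sum b_k^2\le\Lambda$. We apply Lemma 1 with $y^0=0$ and $y^k=h^k/s_{k-1}$ for $k\ge1$.

*The left side of Lemma 1.* We have $\|g^{k+1}-\nabla f_{k+1}(x^k)\|\le L\eta b_k$. For $1\le k\le K$, independence and Young's inequality give

$$\mathbb E\langle g^{k+1},y^k\rangle\ge\mathbb E\,\frac{\|h^k\|^2-L\eta b_k\|h^k\|}{s_{k-1}}\ge\frac{\mathbb E\|h^k\|^2}{2CK^\alpha}-\frac{L^2\eta^2}{2\sqrt\delta}\,\mathbb Eb_k^2.$$

*The first sum on the right.* Smoothness gives $f(x^{k+1})\le f(x^k)-\eta\langle m^k,h^k\rangle/s_k+L\eta^2b_k^2/2$. Since $\langle m^k,y^k\rangle\le\langle m^k,h^k\rangle/s_k+B^2\rho_k$, it follows that

$$\sum\langle m^k,y^k\rangle\le\frac\Delta\eta+\frac{L\eta}2\Lambda+\frac{B^2}{\sqrt\delta}.$$

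*The remaining terms.* For $k\ge1$,

$$y^k-y^{k+1}=\frac{h^k-h^{k+1}}{s_{k+1}}+(\rho_k+\rho_{k+1})h^k-\rho_{k+1}h^{k+1}.$$

Thus $\langle m^{k+1},y^k-y^{k+1}\rangle\le L\eta b_kb_{k+1}+B^2(\rho_k+2\rho_{k+1})$. Summing, and using $|\langle m^k,y^k\rangle|\le B^2/\sqrt\delta$ at $k=1$ and $k=N$, we get

$$\theta\langle m^N,y^N\rangle+\sum\langle m^k,y^{k-1}-y^k\rangle\le L\eta\Lambda+\frac{(4+\theta)B^2}{\sqrt\delta}.$$

Lemma 1 now yields

$$\frac1{2CK^\alpha}\sum_{k=1}^K\mathbb E\|h^k\|^2\le\frac\Delta\eta+\frac{5B^2}{(1-\theta)\sqrt\delta}+\Big(\frac{3L\eta}{2(1-\theta)}+\frac{L^2\eta^2}{2\sqrt\delta}\Big)\Lambda.$$

Bounding the minimum by the average proves the theorem. ∎

## D Proofs of the Technical Lemmas

### D.1 Proof of Lemma 1

Step 2 says that $(1-\theta)g^k=m^k-\theta m^{k-1}$. Therefore

$$(1-\theta)\langle g^k,y^{k-1}\rangle=\langle m^k,y^k\rangle-\theta\langle m^{k-1},y^{k-1}\rangle+\langle m^k,y^{k-1}-y^k\rangle.$$

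Sum over $k$, use $m^0=0$, and divide by $1-\theta$. ∎

### D.2 Proof of Lemma 2

Let $t_k:=(\delta+a_1^2+\dots+a_k^2)^{1/2}$. Convexity of the squared norm gives $a_j^2-\theta a_{j-1}^2\le(1-\theta)\|g^j\|^2$. Summing shows that $\sum_{j=1}^ka_j^2\le\sum_{j=1}^k\|g^j\|^2$, so $a_k\le t_k\le s_k$.

It therefore suffices to prove the three bounds with $t$ in place of $s$. They follow by summing

$$\frac{a_k^2}{t_k}\le2(t_k-t_{k-1}),\qquad\frac{a_ka_{k-1}}{t_{k-1}}\le t_k-t_{k-2},\qquad\frac{a_k^2}{t_k^2}\le2\ln\frac{t_k}{t_{k-1}}.$$

The first holds because $a_k^2=t_k^2-t_{k-1}^2$. The third is $1-z\le-\ln z$ with $z=t_{k-1}^2/t_k^2$. The second is needed only for $k\ge2$, since $a_0=0$. It is the Cauchy–Schwarz inequality

$$a_ka_{k-1}+t_{k-1}t_{k-2}\le\sqrt{a_k^2+t_{k-1}^2}\,\sqrt{a_{k-1}^2+t_{k-2}^2}=t_kt_{k-1}.\qquad∎$$
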